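\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\one}{\mathbb I}

\title{Minimal memory of optimal rules in two disorder problems\\ with unspecified distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random sequence changes its distribution at a geometric moment, and the distributions are drawn from a known prior. We ask how many real numbers an exactly optimal Bayes detector must store, if they are locally Lipschitz functions of the past.
For the probability of stopping within $d$ steps of the change, we treat a positive jump of unknown size from an unknown level, with independent compactly supported priors and independent, analytic, strongly log-concave noise. The answer at time $n$ is $\min(n,d+r)$, where $r\le\infty$ is the order of the smallest exponential family containing the pre-change laws.
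For Shiryaev's criterion, we treat analytic Markov kernels, with a known pre-change kernel and a compact, uniformly recurrent family of alternatives, all sufficiently disfavoured by some observation. Bounded memory then suffices if and only if the prior has finite support. For independent observations the memory needed is the size of that support.
\end{abstract}

\section{Introduction}

In Shiryaev's solution of the Bayesian disorder problem \cite{Sh}, an optimal observer of an independent sequence with known laws has to remember one number. Bojdecki \cite{Bo} replaced the expected delay by the probability of stopping within $d$ steps of the change. This criterion has been studied further in \cite{SS1,Mo,TH}.

In applications the laws are seldom known. Sarnowski and Szajowski \cite{SS2} draw the Markov kernels before and after the change from finite lists of sizes $l_0$ and $l_1$. They reduce Bojdecki's problem to the stopping of a process with $2l_0l_1+d+2$ coordinates. Exact results for delay criteria have a similar form. Dayanik, Goulding and Poor \cite{DGP} use one coordinate for each alternative. In Poisson models, Bayraktar, Dayanik and Karatzas \cite{BDK} and Bayraktar and Poor \cite{BP} find an infinite-dimensional statistic, which reduces to a finite one when the prior has finite support. For richer families the literature turns to asymptotic guarantees; see \cite{HPK,SR} for recent work.

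All these reductions are upper bounds. They leave open whether finite lists are needed, and how much an optimal rule really has to remember. The classical lower bounds concern the likelihood or the posterior. They are the Darmois--Koopman--Pitman theorem \cite{Dy,Hi} and the theorems on non-existence of finite-dimensional filters \cite{CM,FR}. They do not settle the question, because a stopping rule only has to know on which side of an implicitly defined boundary the posterior lies. It can be finite-dimensional when the filter is not (Remark~\ref{r:filter}).

This paper proves lower bounds for the optimal rule itself. Let $m_n$ be the least dimension of a statistic, locally Lipschitz on a dense open set, which an optimal rule can keep in place of the first $n$ observations. The disorder moment is geometric.

\begin{itemize}
\item \emph{Bojdecki's criterion.} Let an unknown level jump by an unknown positive amount. The priors are independent and compactly supported, and the noise is independent with an analytic, strongly log-concave density. Then $m_n=\min(n,d+r)$, where $r$ is the order of the smallest exponential family containing the pre-change laws (Theorem~\ref{t:P}). Uncertainty about the jump costs no memory. If $r=\infty$, the history admits no reduction of dimension at all.
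\item \emph{Shiryaev's criterion.} Let the pre-change kernel be known, and let the prior of the post-change kernel have compact support with $l\le\infty$ points. Assume that the kernels are analytic, the alternatives are uniformly recurrent, and some observation speaks strongly enough against all of them. Then $m_n$ is bounded if and only if $l<\infty$. For independent observations $m_n\to l$ (Theorem~\ref{t:S}). For example, $s$ Gaussian sensors with an unknown affected subset need $2^s-1$ numbers.
\end{itemize}

To our knowledge these lower bounds are new. They concern exact optimality in discrete time, and they do not quantify the loss of a rule with less memory. The proofs never compute the stopping boundary. They show that two histories call for opposite decisions after a long quiet stretch followed by a borderline alarm. Separating pasts by a common future is the Myhill--Nerode idea from automata theory. Counting transmitted real numbers by a rank appears in Abelson \cite{Ab}.

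Section~\ref{s:model} describes the model. Section~\ref{s:exist} characterizes optimal rules and gives the tool for lower bounds. Sections~\ref{s:P} and~\ref{s:S} treat the two criteria. Technical lemmata are collected in the Appendix.

\section{Description of the model}\label{s:model}

\subsection{Basic notations}

The state space $\bbE$ is an open connected subset of $\R^s$. Densities and null sets refer to Lebesgue measure. A \emph{history} is a word $z\in\bbE^n$, $n\ge0$. We write $z_{k,n}=(z_k,\dots,z_n)$. The concatenation of two words is $zy$, and $y^t$ is the word $y$ repeated $t$ times. Subtracting a number from a real word means subtracting it from each entry. The positive and negative parts of a function $\delta$ are $\delta^+$ and $\delta^-$.

\subsection{Change point problem}

An unobserved pair $(\beta_1,\beta_2)$ has a known prior on a compact metric space. The disorder moment $\theta\in\{1,2,\dots\}$ has a known conditional law given this pair. The observed sequence starts at $X_0=x_0$. Given $(\beta_1,\beta_2,\theta)$ and the past, $X_n$ has density $f^{0,\beta_1}_{X_{n-1}}$ if $n<\theta$, and $f^{1,\beta_2}_{X_{n-1}}$ if $n\ge\theta$. All densities are positive and jointly continuous in the parameter and both arguments. We speak of \emph{independent observations} when they do not depend on $X_{n-1}$.

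Except in Proposition~\ref{p:upper}, $\theta$ is independent of the pair and
\[
\bP(\theta=n)=qp^{n-1},\qquad p=1-q\in(0,1).
\]
A \emph{rule} is a stopping time of the observations with values in $\{0,1,\dots,\infty\}$. For an integer $d\ge0$ and a cost $c>0$, the two problems are
\begin{align}
&\text{maximize } \bP(|\tau-\theta|\le d),\tag{P}\\
&\text{minimize } \bP(\tau<\theta)+c\,\bE(\tau-\theta)^+.\tag{S}
\end{align}

\subsection{Memory of a rule}

A rule $\tau$ has \emph{memory at most $m$ at time $n$} if there are a Borel map $S:\bbE^n\to\R^m$, locally Lipschitz on a dense open set, and Borel sets $D_t\subset\R^m\times\bbE^t$, such that almost surely on $\{\tau>n\}$
\begin{equation}\label{e:memory}
\tau>n+t\iff \bigl(S(X_{1,n}),X_{n+1,n+t}\bigr)\in D_t,\qquad t\ge1.
\end{equation}
We denote by $m_n$ the least such $m$ over all optimal rules.

The definition covers every rule which updates $S_{n+1}=F_n(S_n,X_{n+1})\in\R^m$ by locally Lipschitz maps and stops when $(S_n,X_{n+1})$ enters a Borel set. The maps and sets may depend on time. Our upper bounds are attained by rules of this kind. Some regularity of $S$ is necessary, since a continuous real function on $\R^n$ can be injective off a null set \cite{De}. A Lipschitz condition plays the same role for sufficient statistics in \cite{Hi}.

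\section{Existence of solution and conflicting histories}\label{s:exist}

For $z\in\bbE^n$ let $\mathsf p(z,E)$ be the density of $\bP(X_{1,n}\in dz,\,E)$. Put
\[
g(z)=\begin{cases}
\mathsf p(z,\theta=n+d+1)-\mathsf p(z,\theta=n-d)&\text{for (P)},\\
\mathsf p(z,\theta=n+1)-c\,\mathsf p(z,\theta\le n)&\text{for (S)}.
\end{cases}
\]
We have $\one_{\{|\tau-\theta|\le d\}}=\one_{\{\tau>\theta-d-1\}}-\one_{\{\tau>\theta+d\}}$ and $(\tau-\theta)^+=\sum_n\one_{\{\theta\le n<\tau\}}$. So both problems amount to maximizing $\sum_{n\ge0}\int_{\{\tau>n\}}g(z)\,dz$. The advantage of continuing after $z$ is
\begin{equation}\label{e:w}
w(z)=\sup_{\sigma\ge1}\ \sum_{t\ge0}\int_{\{\sigma>t\}}g(zy_{1,t})\,dy_{1,t},
\end{equation}
where $\sigma$ is a stopping time of the further observations $y$. The choice $\sigma=1$ gives $w\ge g$.

A history is \emph{live} if $w>0$ at all its initial segments, itself included. It is \emph{dead} if $w<0$ at one of them.

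\begin{lemma}\label{l:opt}
We have $w(z)=g(z)+\int_\bbE w^+(zy)\,dy$. The supremum in \eqref{e:w} is attained by
$\sigma_z=\inf\{t\ge1:w(zy_{1,t})\le0\}$,
and $\tau^*=\inf\{n\ge0:w(X_{1,n})\le0\}$ is optimal. Every optimal rule satisfies $\tau>n$ at almost every live $z\in\bbE^n$, and $\tau\le n$ at almost every dead one.
\end{lemma}

\begin{proof}
The histories form a Markov chain. Its running reward is $g$ divided by the density of the history. From every starting history, the positive parts of the rewards have total expectation at most $1$. The first three assertions are therefore the Bellman equation and the optimality of the first entry into the stopping set, with infinite stopping times allowed \cite[Ch.~2]{Sh}.

If a rule stops on a set of positive measure where $w>0$, continuing there with $\sigma_z$ improves it. If it continues on a set of positive measure where $w<0$, stopping there improves it.
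\end{proof}

Two histories $x,x'\in\bbE^n$ \emph{conflict} if there is a word $y$ such that one of $xy$, $x'y$ is live and the other is dead. Only the sign of $w$ matters here, so we shall freely divide $w(z)$ by a positive function of $z$.

\begin{lemma}\label{l:lower}
Suppose that the sets $\{w>0\}$ and $\{w<0\}$ are open. Let $\mathcal B\subset\bbE^n$ be an open ball of live histories, and let $W\subset\R^{sn}$ be a linear subspace. If any two distinct $x,x'\in\mathcal B$ with $x-x'\in W$ conflict, then $m_n\ge\dim W$.
\end{lemma}

\begin{proof}
Let an optimal rule satisfy \eqref{e:memory}. Passing to a smaller ball, we may assume that $S$ is Lipschitz on $\mathcal B$. By Lemma~\ref{l:opt} and Fubini's theorem there is a Borel set $\mathcal B_0\subset\mathcal B$ of full measure with the following property. For $x\in\mathcal B_0$, $t\ge1$ and almost every $y\in\bbE^t$, the pair $(S(x),y)$ lies in $D_t$ if $xy$ is live, and outside $D_t$ if $xy$ is dead.

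The words $y$ which witness a conflict form an open set. Hence conflicting points of $\mathcal B_0$ have different values of $S$. By Fubini's theorem, $\mathcal B_0$ has full measure in some nonempty section of $\mathcal B$ parallel to $W$. On that section $S$ is injective off a null set, and Lemma~\ref{l:dim} gives $m\ge\dim W$.
\end{proof}

\section{Solution for the probability maximizing criterion}\label{s:P}

The upper bound is simple and holds in the general model.

\begin{proposition}\label{p:upper}
Consider {\rm(P)} with any prior and any conditional law of $\theta$. Suppose that
\[
f^{0,i}_x(y)=f_x(y)\exp\bigl(\eta_i\cdot T(x,y)-\psi_i\bigr)
\]
with $T:\bbE^2\to\R^r$ locally Lipschitz. Then $m_n\le r+(d+1)s$. For independent observations, with $f$ and $T$ not depending on $x$, we have $m_n\le r+ds$.
\end{proposition}

\begin{proof}
For $n\le d$ store the history. Let $z\in\bbE^n$ with $n>d$, and let $y$ be a nonempty word. Only values $\theta>n-d$ occur in $g(zy)$. Put $z_0=x_0$. After division by $\prod_{k\le n-d}f_{z_{k-1}}(z_k)$, both $g(zy)$ and $w(zy)$ therefore depend on $z$ only through
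\[
\Bigl(\sum_{k\le n-d}T(z_{k-1},z_k),\ z_{n-d,n}\Bigr).
\]
For independent observations $z_{n-d}$ can be omitted. This statistic is recursive and determines the further course of $\tau^*$.
\end{proof}

For the finite lists of \cite{SS2}, with $s=1$ and locally Lipschitz densities, take $T=(\log f^{0,i}/f^{0,1})_{i\ge2}$. Then $l_0+d$ numbers and the clock suffice, whatever $l_1$ is.

\subsection{Functions and processes}

For the rest of this section we consider the \emph{shift model}
\[
X_n=A+\Delta\,\one_{\{n\ge\theta\}}+\varepsilon_n .
\]
The variables $A,\Delta,\theta,\varepsilon_1,\varepsilon_2,\dots$ are independent. The level $A$ has law $\mu$ with compact support $I\subset\R$. The jump $\Delta$ has law $\nu$ with compact support $J\subset(0,\infty)$. The noise has density $f=e^{-U}$, where $U$ is real-analytic on $\R$ and $U''\ge\kappa>0$. Put
\[
r=\dim\operatorname{span}\{U'(\cdot-a)-U'(\cdot-a'):a,a'\in I\}.
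\]
This is the order of the smallest exponential family containing the densities $f(\cdot-a)$, $a\in I$. After a translation we may assume that $\min I=0$.

For a history $z$ let $H_z(a)=\prod_kf(z_k-a)$, and let $\mu_z$ be the probability measure proportional to $H_z\mu$. For a window $\omega=(\omega_0,\dots,\omega_d)$ put
\[
\Lambda(\omega)=p^{-2d-1}\int\prod_{k=0}^d\frac{f(\omega_k-u)}{f(\omega_k)}\,\nu(du).
\]
Since $U'(x)-U'(x-u)\ge\kappa u$, we have
\begin{equation}\label{e:mono}
\partial_k\log\Lambda\ge\gamma:=\kappa\min J>0,\qquad k=0,\dots,d.
\end{equation}

Under $\bP_a$ let $Y_1,Y_2,\dots$ be independent with density $f(\cdot-a)$. Let $\Omega_t$ consist of the last $d+1$ entries of $\omega Y_{1,t}$. For $\sigma\ge1$ define
\[
G(a,\omega,\sigma)=\bE_a\sum_{0\le t<\sigma}p^t\bigl(1-\Lambda(\Omega_t-a)\bigr)\ \le\ q^{-1}-\Lambda(\omega-a).
\]
Suppose that $z$ has length $n>d$ and ends with $\omega$. Then
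$g(z)=qp^{n+d}\int(1-\Lambda(\omega-a))H_z(a)\,\mu(da)$.
Dividing $w(z)$ by $qp^{n+d}\int H_z\,d\mu$, we obtain
\begin{equation}\label{e:wP}
w(z)=\sup_{\sigma\ge1}\int G(a,\omega,\sigma)\,\mu_z(da).
\end{equation}
This function is continuous by Lemma~\ref{l:equi}. For $n\le d$ we have $w\ge g>0$.

Fix a number $v$ below the mode of $f$ such that $\Lambda(v,\dots,v)<1$. A history is \emph{quiet} if all its entries are at most $v$. Quiet histories have $g>0$, so they are live.

\subsection{What the optimal rule remembers}

\begin{lemma}\label{l:level}
Quiet histories $x,x'\in\R^n$ with $\mu_x\ne\mu_{x'}$ conflict.
\end{lemma}

\begin{proof}
The function $h=H_{x'}/H_x$ is analytic and not constant on $I$. Put
\[
a_1=\inf\{a\in I:h(a)\ne h(0)\}.
\]
For some $\eta>0$ the function $h-h(0)$ has no zero in $(a_1,a_1+\eta]$. Exchanging $x$ and $x'$ if necessary, we assume that it is positive there.

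Apply Lemma~\ref{l:limit} to $x$, with $a_*=a_1$ if $a_1>0$ and with $a_*=1$ otherwise. It gives histories $z_N$ beginning with $x$, and functions $G_N$, such that $\int G_N\,d\mu_{z_N}=w(z_N)=0$. Let $z_N'$ be $z_N$ with $x$ replaced by $x'$. It is enough to prove, for some $N$, that
\begin{equation}\label{e:goal}
\int hG_N\,d\mu_{z_N}>0 .
\end{equation}
Indeed, $\mu_{z_N'}$ is proportional to $h\mu_{z_N}$, so \eqref{e:wP} then gives $w(z_N')>0$. A small change of the common last entry makes $z_N$ dead and leaves $z_N'$ live.

The function $\rho(a)=f(v-a)$ is strictly decreasing on $[0,\infty)$. Up to a normalizing constant, which we ignore, $d\mu_{z_N}/d\mu$ lies between two fixed positive multiples of $\rho^N$. The functions $G_N$ are uniformly bounded on $I$.

\emph{Case $a_1>0$.} The integral in \eqref{e:goal} equals $\int(h-h(0))G_N\,d\mu_{z_N}$. The integrand vanishes on $I\cap[0,a_1)$. For large $N$ it is nonnegative on $[a_1,a_1+\eta]$. It also exceeds a fixed positive number on a fixed subset of $[a_1,a_1+\eta/2]$ of positive $\mu$-measure. This part contributes at least a constant times $\rho(a_1+\eta/2)^N$. The remainder is $O(\rho(a_1+\eta)^N)$, and \eqref{e:goal} follows.

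\emph{Case $a_1=0$.} Decrease $\eta$ so that, on $[0,\eta]$, the function $h$ is strictly increasing and $G_N'\ge\gamma/2$ for large $N$. The integral in \eqref{e:goal} equals
\[
\frac12\iint\bigl(h(a)-h(a')\bigr)\bigl(G_N(a)-G_N(a')\bigr)\,\mu_{z_N}(da)\,\mu_{z_N}(da').
\]
The integrand is nonnegative on $[0,\eta]^2$. Choose $a_2\in I\cap(0,\eta)$. For small $\epsilon>0$, the rectangle $[0,\epsilon]\times[a_2-\epsilon,a_2+\epsilon]$ contributes at least a constant times $(\rho(\epsilon)\rho(a_2+\epsilon))^N$. The complement of $[0,\eta]^2$ contributes $O((\rho(0)\rho(\eta))^N)$. For small $\epsilon$ the first rate is the larger one, and \eqref{e:goal} follows again.
\end{proof}

\begin{lemma}\label{l:window}
Quiet histories $x,x'\in\R^n$ which differ at some position $k>n-d$ conflict.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:level} we may assume that $\mu_x=\mu_{x'}$. Let $k$ be the last position where they differ, say $x_k'<x_k$. Take $y=v^{k+d-n-1}\zeta$ with $\zeta\in\R$. Then $\mu_{xy}=\mu_{x'y}$, and the final windows $\omega,\omega'$ of $xy,x'y$ differ only in their oldest entry. That entry affects only the term $t=0$ of $G$. Hence
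\[
w(x'y)-w(xy)=\int\bigl(\Lambda(\omega-a)-\Lambda(\omega'-a)\bigr)\,\mu_{xy}(da)>0 .
\]
The value $w(xy)$ is positive for $\zeta=v$ and negative for large $\zeta$. By continuity, some $\zeta$ gives $w(xy)<0<w(x'y)$. All proper initial segments are quiet, so this is a conflict.
\end{proof}

\begin{theorem}\label{t:P}
In the shift model with criterion {\rm(P)}, for all $p\in(0,1)$, $d\ge0$ and $n\ge1$,
\[
m_n=\min(n,\,d+r).
\]
An optimal rule with bounded memory exists if and only if $I$ is finite or $U$ is an exponential polynomial, that is, a finite sum $\sum_kP_k(x)e^{\lambda_kx}$ with complex polynomials $P_k$ and complex $\lambda_k$.
\end{theorem}

\begin{proof}
The bound $m_n\le n$ is trivial, and $m_n\le d+r$ follows from Proposition~\ref{p:upper}. For $n\le d$ the lower bound follows from Lemmata~\ref{l:window} and~\ref{l:lower}.

Let $n>d$ and $k=\min(n-d,r)$. Choose $a_1,\dots,a_k\in I$ so that the functions $T_i=U(\cdot-a_i)-U$ have linearly independent derivatives. By analyticity the derivatives are independent on $(-\infty,v)$. Hence there is $\bar x\in(-\infty,v)^n$ with $\det(T_i'(\bar x_t))_{i,t\le k}\ne0$.

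Let $W$ be spanned by the first $k$ and the last $d$ coordinate directions. Suppose that $x,x'$ are near $\bar x$, that $x-x'\in W$, and that they do not conflict. By Lemma~\ref{l:window} their last $d$ entries agree. By Lemma~\ref{l:level}, $\sum_tT_i(x_t)=\sum_tT_i(x_t')$ for every $i$. The inverse function theorem gives $x=x'$. Lemma~\ref{l:lower} now yields $m_n\ge k+d$.

It remains to decide when $r<\infty$; this is Dynkin's classification \cite{Dy}. Clearly $r<\infty$ if $I$ is finite or $U$ is an exponential polynomial. Conversely, let $I$ be infinite, and let the translates $U'(\cdot-a)$, $a\in I$, lie in a finite-dimensional space. This space is determined by linear relations among finitely many point values. Each relation holds for $a\in I$, and so for all real $a$ by analyticity. Differentiating in $a$ shows that all derivatives of $U'$ lie in the space. Thus $U$ solves a homogeneous linear differential equation with constant coefficients.
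\end{proof}

\begin{remark}
For Gaussian noise and a non-degenerate prior of the level, $m_n=\min(n,d+1)$. If $U(x)=x^2/2+\epsilon\sqrt{1+x^2}+\text{const}$ with $\epsilon>0$, and $I$ is infinite, then $m_n=n$.
\end{remark}

\section{Solution for the expected delay criterion}\label{s:S}

\subsection{Functions and processes}

Now the pre-change kernel $f^0$ is known. The post-change kernel is $f^{1,j}$, where $j$ has a prior $\nu$ with full support on a compact metric space $J$. Write $\bE^0_x$ and $\bE^j_x$ for expectations under these kernels, started at $x$. Put
\[
L_j(x,y)=\frac{f^{1,j}_x(y)}{p\,f^0_x(y)} .
\]
We make three assumptions.

\begin{itemize}
\item[(A1)] All densities are real-analytic in $(x,y)$, and their first derivatives are jointly continuous in $(j,x,y)$. Different $j$ give different kernels.
\item[(A2)] For some compact $K\subset\bbE$, the time $T_K=\inf\{t\ge1:X_t\in K\}$ has mean $\bE^j_xT_K$ bounded over $j\in J$ and over $x$ in any compact set.
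\item[(A3)] Some $v\in\bbE$ satisfies $\max_jL_j(v,v)<1/(1+c)$ and $\max_jL_j(x_0,v)<1/c$.
\end{itemize}

For independent observations (A2) is automatic, and the second inequality in (A3) follows from the first. In general, (A3) holds for all small $q$ and $c$ as soon as $\max_jf^{1,j}_v(v)<f^0_v(v)$ for some $v$.

Along a history $z$, with $z_0=x_0$, define functions on $J$ by
\begin{equation}\label{e:R}
R_0=0,\qquad R_n(j)=\bigl(1+R_{n-1}(j)\bigr)L_j(z_{n-1},z_n),
\end{equation}
and write $R_z$ for the last of them. Then
\[
g(z)=qp^n\prod_{k\le n}f^0_{z_{k-1}}(z_k)\,\Bigl(1-c\int R_z\,d\nu\Bigr).
\]
After division by the factor in front of the bracket, $w(z)$ becomes $w(R_z,z_n)$, where
\begin{equation}\label{e:wS}
w(R,x)=\sup_{\sigma\ge1}\bE^0_x\sum_{0\le t<\sigma}p^t\Bigl(1-c\int R_t\,d\nu\Bigr)\ \le\ q^{-1}-c\int R\,d\nu .
\end{equation}
Here the recursion \eqref{e:R} starts from $R_0=R$. By Lemma~\ref{l:compare}, $w$ is continuous.

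Fix an open ball $O$ around $v$, with closure in $\bbE$, such that $L_j<1/(1+c)$ on $O\times O$ and $L_j(x_0,\cdot)<1/c$ on $O$, for all $j$. By induction $R_z<1/c$ for $z\in O^n$. So these histories are live.

A \emph{loop} is a word $\alpha$ with letters in $O$ and last letter $v$. Read from the state $v$, it acts through \eqref{e:R} as an affine map
\[
R\longmapsto \ell_\alpha R+b_\alpha,\qquad \ell_\alpha(j)=\prod_kL_j(\alpha_{k-1},\alpha_k),\quad\alpha_0=v .
\]
Note that $\ell_{\alpha\alpha'}=\ell_\alpha\ell_{\alpha'}$. A \emph{probe} for a compact set $F\subset J$ is a loop $\pi$ with a direction $\xi$ of variation of its letters, the last one kept fixed, such that
\begin{equation}\label{e:probe}
\rho\,\partial_\xi\ell_\pi(j)+\partial_\xi b_\pi(j)\ne0\qquad\text{for all } j\in F,\ \rho\in[0,1/c].
\end{equation}

\subsection{What the optimal rule remembers}

\begin{lemma}\label{l:balance}
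There is a constant $C$ with the following property. Let $x,x'\in O^n$ have the same last letter and not conflict. Then $\delta=R_x-R_{x'}$ satisfies
\begin{equation}\label{e:balance}
\int\delta^+\ell_\alpha\,d\nu\le C\int\delta^-\ell_\alpha\,d\nu\qquad\text{for every loop }\alpha,
\end{equation}
and so does $-\delta$. For independent observations the last letters may differ.
\end{lemma}

\begin{proof}
Let $y^*\in\bbE^k$ be the word from Lemma~\ref{l:compare}. Join $y(0)=v^k$ to $y(1)=y^*$ by a continuous path $y(\lambda)$ in $\bbE^k$. Let $C_0$ be the constant in \eqref{e:compare} for the compact set of all letters on this path.

After the continuation $v\,\alpha\,y(\lambda)_{1,i}$, $1\le i\le k$, the statistics of the two histories differ by $\delta\ell_\alpha\chi$. The function $\chi$ is a product of $i+1$ factors $L_j$. It lies in an interval $[1/C_1,C_1]$ which does not depend on $n,x,\alpha,\lambda$ or $i$. Put $C=C_0C_1^2$ and
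\[
\Gamma(\lambda)=\min_{1\le i\le k}w\bigl(x\,v\,\alpha\,y(\lambda)_{1,i}\bigr).
\]
Define $\widetilde\Gamma$ in the same way from $x'$.

If \eqref{e:balance} fails, then \eqref{e:compare} gives $\widetilde\Gamma>\Gamma$ on $[0,1]$. Both functions are continuous, $\Gamma(0)>0$, and $\Gamma(1)<0$ by \eqref{e:wS}. So $\Gamma(\lambda)<0<\widetilde\Gamma(\lambda)$ for some $\lambda$. Since $x'v\alpha$ is live, this is a conflict. The claim for $-\delta$ follows by symmetry.
\end{proof}

\begin{theorem}\label{t:S}
Assume {\rm(A1)--(A3)}, consider criterion {\rm(S)}, and let $l$ be the number of points of $J$.
\begin{itemize}
\item[(a)] If $l=\infty$, then $m_n\to\infty$. No optimal rule has bounded memory.
\item[(b)] If $l<\infty$, then $l\le m_n\le l+s$ for all large $n$. For independent observations, $m_n=l$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
The rule $\tau^*$ needs only $(R_n,X_n)$, and only $R_n$ for independent observations. This gives the upper bounds.

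Let $J_0$ be the set of $j\in J$ such that $R_x(j)=R_{x'}(j)$ for all $n$ and all non-conflicting $x,x'\in O^n$ with the same last letter. We prove two claims:
\begin{itemize}
\item[(i)] if $J_0$ contains $N$ points, then $m_n\ge N$ for all large $n$;
\item[(ii)] if $J_0$ is finite and $\nu(J_0)<1$, then $m_n\to\infty$.
\end{itemize}
They imply the theorem, because a finite set of full measure equals $J$.

\emph{Step 1: test histories.} Given a probe $\pi$ for a set $F$, a loop $\alpha$ and integers $0<t_1<\dots<t_N$, put
\[
\bar x=v\cdots v\ \pi\,\alpha^{t_N-t_{N-1}}\cdots\pi\,\alpha^{t_2-t_1}\ \pi\,\alpha^{t_1}.
\]
The initial run has any positive length, so all large $n$ are covered. Let $\xi_i$ vary the $i$-th probe from the end in its direction, and let $W$ be the span of $\xi_1,\dots,\xi_N$. These directions do not move the last letter. The statistic entering each probe has values in $[0,1/c]$. So the chain rule and \eqref{e:probe} give
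\begin{equation}\label{e:deriv}
\partial_{\xi_i}R_{\bar x}=\psi_i\,\ell_\alpha^{\,t_i},\qquad |\psi_i|\le C_2\text{ on }J,\qquad|\psi_i|\ge1/C_2\text{ on }F .
\end{equation}
Here $\psi_i$ is $\ell_\pi^{\,i-1}$ times an expression of the form \eqref{e:probe}. The constant $C_2$ does not depend on the $t_i$ or on the initial run.

\emph{Step 2: proof of (i).} Let $F\subset J_0$ have $N$ points. By Lemma~\ref{l:loops} there are a probe for $F$ and a loop $\alpha$ with $\ell_\alpha$ injective on $F$. Take $t_i=it$ and expand the determinant of $(\psi_i(j)\ell_\alpha(j)^{it})_{i\le N,\,j\in F}$. As $t\to\infty$, the term which pairs larger $i$ with larger $\ell_\alpha(j)$ dominates all the others. So the matrix is invertible for large $t$.

It follows that, in a small ball around $\bar x$, the map $x\mapsto R_x|_F$ is injective on each section parallel to $W$. By the definition of $J_0$, distinct points of a section conflict. Lemma~\ref{l:lower} gives $m_n\ge N$.

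\emph{Step 3: choice of a loop for (ii).} Let $\nu'$ be the restriction of $\nu$ to $J\setminus J_0$, and let $J'$ be its support. By Lemma~\ref{l:loops}(b) and continuity, $J$ is covered by open sets $V$ whose closures have a probe with \eqref{e:probe} positive. Let $\epsilon$ be a Lebesgue number of this cover.

By Lemma~\ref{l:loops}(a) and compactness, there are loops $\alpha_1,\dots,\alpha_k$ of length $3$ whose multipliers $\ell_{\alpha_i}$ separate all pairs of points at distance at least $\epsilon$. The convex function
\[
\lambda\longmapsto\max_{j\in J'}\sum_i\lambda_i\log\ell_{\alpha_i}(j)
\]
is differentiable at some $\lambda$ with positive entries. At that point all maximizers have the same vector $(\log\ell_{\alpha_i}(j))_i$, namely the gradient. So they lie in one set $V$ of the cover.

This property survives small uniform perturbations of the maximized function. We may therefore take $\lambda$ rational, concatenate the $\alpha_i$ with multiplicities proportional to $\lambda_i$, and then perturb the letters slightly. By Lemma~\ref{l:loops}(a) and Fubini's theorem we obtain a loop $\alpha$ such that the set $M$ of maximizers of $\ell_\alpha$ on $J'$ lies in $V$, and
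\begin{equation}\label{e:generic}
(\nu'\otimes\nu')\{(j,j'):j\ne j',\ \ell_\alpha(j)=\ell_\alpha(j')\}=0 .
\end{equation}

We claim that $\nu'(M)=0$. Otherwise, by \eqref{e:generic}, the restriction of $\nu'$ to $M$ is an atom at some $j^*\notin J_0$. Let $\delta$ come from a non-conflicting pair with the same last letter. It vanishes on $J_0$, so \eqref{e:balance} holds with $\nu'$ in place of $\nu$. Apply it to $\alpha^t$, divide by $(\max_{J'}\ell_\alpha)^t$ and let $t\to\infty$. This gives $\delta^+(j^*)\le C\delta^-(j^*)$, and likewise for $-\delta$. Hence $\delta(j^*)=0$ for every such pair. This means $j^*\in J_0$, a contradiction.

\emph{Step 4: proof of (ii).} Let $\varphi_t$ be $\ell_\alpha^{\,t}$ normalized in $L^2(\nu')$. As $t\to\infty$, the measures $\varphi_t^2\,\nu'$ concentrate on every neighbourhood of $M$. These neighbourhoods can have arbitrarily small $\nu'$-measure. By the Cauchy--Schwarz inequality, $\varphi_t\to0$ weakly in $L^2(\nu')$.

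Fix $N$ and a small $\eta>0$. We can choose $t_1<\dots<t_N$ so that
\[
\int_{J\setminus V}\varphi_{t_i}^2\,d\nu'\le\eta,\qquad\int\varphi_{t_i}\varphi_{t_k}\,d\nu'\le\eta\quad(i\ne k).
\]
Form $\bar x$ with the probe of $V$, and rescale the $\xi_i$ so that \eqref{e:deriv} reads $\partial_{\xi_i}R_{\bar x}=\psi_i\varphi_{t_i}$. On $V$ we have $\psi_i\ge1/C_2$.

Let $x\ne x'$ lie in a small ball around $\bar x$, with $x-x'=\sum_i\lambda_i\xi_i$. Exchanging them if necessary, we have $\lambda_k=\max_i|\lambda_i|$ for some $k$. If the ball is small enough, (A1) shows that $\delta=R_x-R_{x'}$ differs from $\sum_i\lambda_i\psi_i\varphi_{t_i}$ by at most $\eta\lambda_k$, uniformly on $J$. Hence
\[
\int\bigl|\delta/\lambda_k-\one_V\psi_k\varphi_{t_k}\bigr|\,\varphi_{t_k}\,d\nu'\le\eta':=(1+NC_2)\eta .
\]
Consequently
\[
\int\delta^+\varphi_{t_k}\,d\nu'\ge\lambda_k\Bigl(\frac{1-\eta}{C_2}-\eta'\Bigr),\qquad
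\int\delta^-\varphi_{t_k}\,d\nu'\le\lambda_k\eta' .
\]
If $x$ and $x'$ did not conflict, $\delta$ would vanish on $J_0$. For small $\eta$ the last two bounds would then contradict \eqref{e:balance} for the loop $\alpha^{t_k}$. So they conflict, and Lemma~\ref{l:lower} gives $m_n\ge N$ for all large $n$.
\end{proof}

In the shift model the answer can be given at every time.

\begin{corollary}\label{c:shift}
Consider the shift model with known level $A=0$ and criterion {\rm(S)}. Let the support $J$ of the jump have $l\le\infty$ points. Then $m_n=\min(n,l)$ for all $n\ge1$, $p\in(0,1)$ and $c>0$.
\end{corollary}

\begin{proof}
Assumptions (A1)--(A3) hold with $v$ far enough below the mode of $f$. The one-letter loop has multiplier $\ell(j)=f(v-j)/(pf(v))$, which is strictly decreasing in $j>0$.

Let $x,x'\in O^n$ not conflict. The function $\delta=R_x-R_{x'}$ is analytic in $j\in\R$. Suppose that it does not vanish on $J$, and put $j_1=\inf\{j\in J:\delta(j)\ne0\}$. We may assume that $\delta>0$ on some interval $(j_1,j_1+\eta]$. Then $\int\delta^+\ell^t\,d\nu$ is at least a constant times $\ell(j_1+\eta/2)^t$, while $\int\delta^-\ell^t\,d\nu=O(\ell(j_1+\eta)^t)$. This contradicts \eqref{e:balance}. So $R_x=R_{x'}$ on $J$.

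At $x=v^n$ we have
\[
\partial_iR_x(j)=\bigl(U'(v)-U'(v-j)\bigr)\bigl(\ell(j)^n+\dots+\ell(j)^{n-i+1}\bigr).
\]
Put $N=\min(n,l)$. By Vandermonde's determinant, the first $N$ of these functions are linearly independent on any $N$ points of $J$. As in Step 2, Lemma~\ref{l:lower} gives $m_n\ge N$. The upper bound is clear.
\end{proof}

\begin{remark}
Two further examples satisfy (A1)--(A3) for all $p$ and $c$.

Let $s$ independent standard Gaussian channels be observed, and let the means of an unknown nonempty subset of them jump to $1$. If every such subset has positive prior probability, then $m_n=2^s-1$ for large $n$. Here $v$ has large negative coordinates. For $s\ge2$, no rule which keeps one Lipschitz statistic for each channel is optimal.

Let a Gaussian autoregression, started at $x_0\ne0$, change its coefficient from a known $a_0\le1$ to a value uniformly distributed on a nondegenerate compact interval in $(-1,a_0)$. Then $m_n\to\infty$. Here (A2) follows from the drift of $|x|$, and $v$ is large with the sign of $x_0$.
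\end{remark}

\begin{remark}
Assumption (A3) cannot simply be dropped. Let independent $N(0,1)$ observations change to $N(j,1)$, with $j$ uniform on $[-1,1]$. By symmetry, every history satisfies $\int R_n\,d\nu\ge p^{-n}\int e^{-nj^2/2}\,\nu(dj)$, which tends to infinity. By \eqref{e:wS} every optimal rule is bounded, so $m_n=0$ for large $n$.
\end{remark}

\begin{remark}\label{r:filter}
Take the Gaussian shift model with known level and infinite $J$. The posterior probability of disorder at time $n+1$, as a function of $X_{n+1}$, determines $R_n$ by uniqueness of the Laplace transform. By the last proof, $x\mapsto R_x$ has rank $n$ near $v^n$. So the filter admits no Lipschitz reduction of dimension. Nevertheless, the optimal rule for (P) needs only $\min(n,d)$ numbers, while the optimal rule for (S) needs all $n$.
\end{remark}

\appendix
\section{Lemmata}

\begin{lemma}\label{l:dim}
If a Lipschitz map $S$ from an open ball of $\R^N$ to $\R^m$ is injective off a null set, then $m\ge N$.
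\end{lemma}

\begin{proof}
Let $k\le m$ be the essential supremum of the rank of $DS$, and suppose that $k<N$. After renumbering, the minor $\mathcal D=\det(\partial_iS_{i'})_{i,i'\le k}$ is nonzero on a set of positive measure. For $k=0$ we put $\mathcal D=1$. For a Lipschitz function $u$ of $z=(z_1,\dots,z_N)$ define
\[
[u]=\det D(S_1,\dots,S_k,u,z_{k+2},\dots,z_N).
\]
Then $[uu']=u[u']+u'[u]$ almost everywhere, and $[z_{k+1}]=\mathcal D$. Moreover $\int[u]\,dz=0$ if $u$ has compact support. For smooth maps this is Stokes' theorem, and the Lipschitz case follows by mollification.

Let $\chi$ be a smooth test function on the ball, and let $F:\R^m\to\R$ be smooth. Since $DS$ has rank at most $k$, we have $[F(S)]=0$ almost everywhere. Therefore
\[
\int F(S)\,[\chi]\,dz=\int[\chi F(S)]\,dz=0 .
\]
So the image under $S$ of the finite signed measure $[\chi]\,dz$ is zero. Thus $\int F(S)[\chi]\,dz=0$ for every bounded Borel $F$.

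By the Lusin--Souslin theorem, an injective Borel map on a Borel set has a Borel inverse. So some bounded Borel $F$ satisfies $F(S(z))=z_{k+1}$ almost everywhere. Then
\[
\int\chi\,\mathcal D\,dz=\int[\chi z_{k+1}]\,dz-\int z_{k+1}[\chi]\,dz=0 .
\]
This holds for every $\chi$, so $\mathcal D=0$ almost everywhere, a contradiction.
\end{proof}

The next two lemmata concern the shift model of Section~\ref{s:P}.

\begin{lemma}\label{l:equi}
On compact sets of $(a,\omega)$, the functions $G(a,\omega,\sigma)$ and $\partial_aG(a,\omega,\sigma)$ are bounded and equicontinuous, uniformly in $\sigma$.
\end{lemma}

\begin{proof}
Let $\bP^t_{a,u}$ be the law of $Y_{1,t}$ obtained from $\bP_a$ by adding $u$ to the last $\min(t,d+1)$ coordinates. A change of measure gives
\begin{equation}\label{e:series}
G=\sum_{t\ge0}p^t\Bigl[\bP_a(\sigma>t)-p^{-2d-1}\int\prod_{k=t}^d\frac{f(\omega_k-a-u)}{f(\omega_k-a)}\;\bP^t_{a,u}(\sigma>t)\,\nu(du)\Bigr],
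\end{equation}
where an empty product equals $1$.

Since $f$ is smooth and unimodal, $f'\in L^1$. Hence the density of $\bP^t_{a,u}$ is a continuously differentiable function of $a$ with values in $L^1(\R^t)$. Its derivative has norm at most $t\|f'\|_1$, and its modulus of continuity does not depend on $u$. The same holds for $\bP_a$. So each term of \eqref{e:series} has the stated properties. The terms and their derivatives are $O((1+t)p^t)$, uniformly in $\sigma$.
\end{proof}

\begin{lemma}\label{l:limit}
Let $x$ be a quiet history and let $a_*>0$. There are a quiet word $\bar\omega$ of length $d$ and a bounded sequence $\zeta_N$ such that the histories $z_N=x\,v^N\bar\omega\,\zeta_N$ have the following properties.
\begin{itemize}
\item[(a)] $w(z_N)=0$, and arbitrarily small changes of $\zeta_N$ make $w$ negative.
\item[(b)] The functions $G_N=G(\cdot,\bar\omega\zeta_N,\sigma_{z_N})$ converge locally uniformly, together with their derivatives. The limit $G_\infty$ satisfies $G_\infty'(0)\ge\gamma$ and $G_\infty>0$ on $[a_*,\infty)$.
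\end{itemize}
\end{lemma}

\begin{proof}
\emph{The problem with known level.} Put $w_0(\omega)=\sup_{\sigma\ge1}G(0,\omega,\sigma)$. This function is continuous, and $1-\Lambda\le w_0\le q^{-1}-\Lambda$. For each $\sigma$, the function $G(0,\omega,\sigma)+\Lambda(\omega)$ is nonincreasing in every coordinate. Hence so is $w_0+\Lambda$, and $w_0$ is strictly decreasing in every coordinate. By translation,
\begin{equation}\label{e:transl}
G(a,\omega,\sigma)\le w_0(\omega-a).
\end{equation}
For $d\ge1$ let $\bar\omega=(-M,v,\dots,v)$, where $M\ge-v$ is chosen below. For $d=0$ the word $\bar\omega$ is empty. There is a unique $\zeta$ with $w_0(\bar\omega\zeta)=0$. Write $\omega=\bar\omega\zeta$. Then $\Lambda(\omega)\ge1$.

\emph{Convergence.} Let $\zeta_N$ be the infimum of those $\zeta'\ge v$ for which $w(x\,v^N\bar\omega\,\zeta')<0$. The bound $G\le q^{-1}-\Lambda$ shows that the sequence $\zeta_N$ is bounded. Property (a) follows by continuity, since $w>0$ at $\zeta'=v$.

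Because $f(v-a)$ is strictly decreasing in $a\ge0$, the measure $\mu_{z_Ny}$ tends to the point mass at $0$ for each fixed word $y$. By \eqref{e:wP} and Lemma~\ref{l:equi}, the difference between $w(z_Ny)$ and the value of $w_0$ at the final window of $z_Ny$ tends to zero. For empty $y$ this gives $\zeta_N\to\zeta$.

Put $\sigma=\inf\{t\ge1:w_0(\Omega_t)\le0\}$, with $\Omega_0=\omega$. Strict monotonicity gives $w_0(\Omega_t)\ne0$ almost everywhere for $t\ge1$. So $\one_{\{\sigma_{z_N}>t\}}\to\one_{\{\sigma>t\}}$ almost everywhere. By \eqref{e:series}, $G_N$ converges pointwise to $G_\infty=G(\cdot,\omega,\sigma)$. By Lemma~\ref{l:equi}, the functions and their derivatives converge locally uniformly. Since $\int G_N\,d\mu_{z_N}=0$, we have $G_\infty(0)=0$.

\emph{The derivative.} For $a<0$, \eqref{e:transl}, the monotonicity of $w_0+\Lambda$ and \eqref{e:mono} give
\[
G_\infty(a)\le w_0(\omega-a)\le\Lambda(\omega)-\Lambda(\omega-a)\le-\gamma|a| .
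\]
Hence $G_\infty'(0)\ge\gamma$.

\emph{Positivity for $d\ge1$.} The event $\{\sigma>t\}$ is preserved when observations are decreased. So every integral subtracted in \eqref{e:series} is nonincreasing in $a$. Compare $G_\infty(a)$ with $G_\infty(0)=0$, and keep the gain from the term $t=0$. For $a\ge a_*$ this gives
\[
G_\infty(a)\ge\Lambda(\omega)-\Lambda(\omega-a)-\sum_{t\ge1}p^t\,\bP_0(\sigma>t)\ge1-e^{-\gamma a_*}-q^{-1}\bP_0(\sigma>1).
\]
As $M\to\infty$, the inequality $\Lambda(\omega)\ge1$ forces $\zeta\to\infty$. The window $\Omega_1$ contains $\zeta$ but no longer contains $-M$. Therefore
\[
\bP_0(\sigma>1)\le\bP_0\bigl(\Lambda(\Omega_1)<q^{-1}\bigr)\to0 .
\]
A large $M$ makes the lower bound positive.

\emph{Positivity for $d=0$.} Here $\sigma$ is the first $t$ with $Y_t\ge\zeta$. Let $F$ be the distribution function of $f$. Summing a geometric series gives $G_\infty(a)=\phi(\zeta-a)/(1-pF(\zeta-a))$, where
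\[
\phi(z)=\bigl(1-pF(z)\bigr)\bigl(1-\Lambda(z)\bigr)+p\int_{-\infty}^z(1-\Lambda)f .
\]
We have $\phi(\zeta)=0$ and $\phi'=-(1-pF)\Lambda'<0$. So $G_\infty(a)>0$ for all $a>0$.
\end{proof}

The last two lemmata concern Section~\ref{s:S} and assume (A1)--(A3).

\begin{lemma}\label{l:compare}
Some word $y^*\in\bbE^k$, read from the state $v$ with $R_0=0$, gives $c\int R_k\,d\nu>q^{-1}$. For every compact set of states there is $C_0$ such that, for $x$ in this set and bounded $R,R'\ge0$,
\begin{equation}\label{e:compare}
w(R',x)-w(R,x)\ge c\int\bigl[(R-R')^+-C_0(R-R')^-\bigr]\,d\nu .
\end{equation}
The function $w(R,x)$ is continuous, with the uniform norm on $R$.
\end{lemma}

\begin{proof}
Let $R^0_t$ be the statistic started from zero. We have $\bE^0_v\int R^0_k\,d\nu=\sum_{i=1}^kp^{-i}\to\infty$, so $y^*$ exists. Put
\[
\bar\sigma=\inf\Bigl\{t\ge1:c\int R^0_t\,d\nu>q^{-1}\Bigr\}.
\]
Once $k+1$ consecutive observations have fallen in a small neighbourhood of $vy^*$, the time $\bar\sigma$ has occurred. From any state of $K$, the next $k+1$ observations do so with probability at least some $\epsilon>0$, under every $j$. Starting a trial at every $(k+1)$-th visit to $K$, we obtain
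\[
\bE^j_x\bar\sigma\le\bE^j_xT_K+\frac{k+1}{\epsilon}\sup_{j',\,x'\in K}\bE^{j'}_{x'}T_K\le C_0 .
\]

Let $\sigma$ be the stopping time of Lemma~\ref{l:opt} which attains $w(R,x)$. By the bound in \eqref{e:wS}, $1\le\sigma\le\bar\sigma$. The statistic started from $R$ equals $R^0_t+R\prod_{i\le t}L_j(X_{i-1},X_i)$, and
\[
\bE^0_x\sum_{t<\sigma}p^t\prod_{i\le t}L_j(X_{i-1},X_i)=\bE^j_x\sigma\in[1,C_0].
\]
Using the same $\sigma$ from $R'$ gives $w(R',x)\ge w(R,x)+c\int(R-R')\,\bE^j_x\sigma\,\nu(dj)$. This proves \eqref{e:compare}, and continuity in $R$.

Joint continuity follows from the Bellman equation
\[
w(R,x)=1-c\int R\,d\nu+p\int w^+\bigl((1+R)L(x,y),\,y\bigr)f^0_x(y)\,dy,
\]
because $w^+\le q^{-1}$, and $x\mapsto f^0_x$ is continuous in $L^1$ by Scheff\'e's lemma.
\end{proof}

\begin{lemma}\label{l:loops}
{\rm(a)} If $j\ne j'$ and $k\ge3$, then $\ell_\alpha(j)\ne\ell_\alpha(j')$ for almost every loop $\alpha$ of length $k$.

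{\rm(b)} Every finite set $F\subset J$ has a probe.
\end{lemma}

\begin{proof}
By (A2) and positivity of the densities, each post-change chain visits every nonempty open set infinitely often. A positive supermartingale converges. So every positive continuous superharmonic function of such a chain is constant.

(a) Put $\psi=\log(L_j/L_{j'})$. If the claim fails, analyticity shows that $\psi$ sums to zero along every path of length $k$ from $v$ to $v$ in $\bbE$. The constant path gives $\psi(v,v)=0$. Hence $\psi(v,z)+\psi(z,z')+\psi(z',v)=0$ for all $z,z'$. Taking $z'=v$ gives $\psi(z,v)=-\psi(v,z)$. With $h=e^{\psi(v,\cdot)}$ we obtain
\[
f^{1,j}_z(z')=f^{1,j'}_z(z')\,h(z')/h(z).
\]
Integration in $z'$ shows that $h$ is harmonic for the kernel $j'$. So $h$ is constant and the two kernels coincide, contrary to (A1).

(b) Fix $j$, and let $\rho_j<1/c$ be the fixed point of $\rho\mapsto(1+\rho)L_j(v,v)$. Read the word $(z,z',v)$ from the state $v$ and the value $\rho_j$. The successive values of the statistic are
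\[
\phi(z):=(1+\rho_j)L_j(v,z),\qquad R_2=(1+\phi(z))L_j(z,z'),\qquad R_3=(1+R_2)L_j(z',v).
\]
Suppose that $R_3$ is constant in $(z,z')$. Then $R_2$ does not depend on $z$. Taking $z=v$ and using $\phi(v)=\rho_j$ gives $R_2=\phi(z')$. Thus $L_j(z,z')=\phi(z')/(1+\phi(z))$, and
\[
\int\frac{f^{1,j}_z(z')}{\phi(z')}\,dz'=\frac p{1+\phi(z)}<\frac1{\phi(z)} .
\]
So $1/\phi$ is superharmonic and therefore constant, which contradicts the strict inequality.

Hence $R_3$ is a nonconstant analytic function of $(z,z')$ for each $j\in F$. At some point of $O^2$ and in some direction, the derivatives of these finitely many functions are all nonzero. Finally, put a long run $v^N$ in front of $(z,z',v)$. It brings every input $\rho\in[0,1/c]$ uniformly close to $\rho_j$, and \eqref{e:probe} follows.
\end{proof}

\end{document}
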